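# 多分岐決定木ブースティングの予算配分による解析

Claude

*Autonomous unpublished manuscript*

**概要**　多分岐の決定木ブースティングが出力する葉数 $s$ の木の訓練誤差は $s^{-\gamma}$ 以下である．本稿では，$s$ を予算として各葉に配分することにより，この定理を一つの帰納法で証明する．

# A budget analysis of decision tree boosting with multi-way branching

**Abstract**

We give a short proof that the multi-way decision tree algorithm of Mansour and McAllester, under Hatano's acceptability condition, has training error at most $s^{-\gamma}$, where $s$ is the number of leaves and $\gamma$ is the advantage. We divide the target size among the current leaves as integer budgets and show that one weighted sum never increases. The same induction gives the exact worst case of Hatano's weight distribution problem.

## 1 Introduction

A top-down learner grows a decision tree by repeatedly replacing a leaf with a branching function. Kearns and Mansour [3] explained this process as boosting: if binary branching functions of advantage $\gamma$ are always available, then $s$ leaves suffice for training error $s^{-\gamma}$. Takimoto and Maruoka [5] treated multi-class targets. Mansour and McAllester [4] allowed a $K$-way branching function to be used when its gain is larger by a factor logarithmic in $K$. Hatano [1, 2] simplified their analysis and their restriction on $K$, so that the algorithm need not know $\gamma$. We reprove his result, Theorem 5.3 of [1], for the same algorithm and under the same hypotheses.

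The simplest earlier proof that we know is Hatano's. (We compare with [1], having seen only the abstract of [2].) It compares complete runs of a game on weighted trees. First, a run with one arbitrary expansion followed by even binary expansions is compared with the all-binary run, by way of an auxiliary rule for selecting leaves. Next, this comparison is transferred to an arbitrary step by replacing a subtree of the final tree, and the modified tree is compared with a greedy one. Finally, the arbitrary expansions are eliminated in reverse order.

Our proof follows only the actual run. Each leaf holds a positive integer budget, and the budgets sum to $s$. The leaf to be expanded takes the largest budget by a swap, and then divides it evenly among its children. Neither move increases a certain cost, which starts at no more than $s^{-\gamma}$ and ends as the entropy of the output tree. No auxiliary run or subtree replacement is needed, and binary and multi-way expansions are treated alike.

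## 2 Preliminaries

Let $f:X\to\{0,1\}$ be the target function, $S$ a finite sample of labeled examples $\langle x,f(x)\rangle$, and $D$ the uniform distribution over $S$. We write $\log$ for the logarithm to base 2.

Fix a *pseudo-entropy function* $G$ in the sense of [1, 5], such as the Shannon entropy. The only property we use is

$$\min(q_0,q_1)\le G(q_0,q_1)\le 1\qquad(q_0,q_1\ge0,\ q_0+q_1=1).\tag{1}$$

**Definition 2.1.** For a function $h$ on $X$ with finite range, put $q_i=\Pr_D[f(x)=i]$ and $q_{i|z}=\Pr_D[f(x)=i\mid h(x)=z]$. Define

$$H_D^G(f)=G(q_0,q_1),\qquad H_D^G(f|h)=\sum_z\Pr_D[h(x)=z]\,G(q_{0|z},q_{1|z}),$$

where values $z$ of probability zero are omitted. The *gain* of $h$ under $D$ is $H_D^G(f)-H_D^G(f|h)$. The same definitions apply to other distributions.

**Definition 2.2.** Let $0<\gamma\le1$. A set of functions is a *$\gamma$-weak-hypothesis-set* for $f$ if, under every distribution $D'$ over every sample of $f$, one of its members has gain at least $\gamma H_{D'}^G(f)$.

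A decision tree $T$ maps $X$ to its set of leaves $L(T)$, and $|T|$ denotes the number of leaves. For a leaf $\ell$, let $w_\ell=\Pr_D[T(x)=\ell]$, and let $D_\ell$ be $D$ conditioned on reaching $\ell$. The *weight* of $\ell$ is

$$W_\ell=w_\ell H_{D_\ell}^G(f).$$

If $w_\ell=0$, the weight and all gains at $\ell$ are taken to be zero. Each leaf predicts the majority label of its examples, and $\hat\epsilon(T)$ denotes the resulting error under $D$.

**Proposition 2.3.** $\hat\epsilon(T)\le H_D^G(f|T)=\sum_{\ell\in L(T)}W_\ell$.

*Proof.* A leaf with $w_\ell>0$ contributes $w_\ell\min(q_{0|\ell},q_{1|\ell})$ to the error, which is at most $W_\ell$ by (1). The equality is Definition 2.1. □

## 3 Algorithm (binary case)

The binary algorithm starts with a single leaf. Until there are $s$ leaves, it expands a heaviest leaf $\ell$ with a function of maximum gain under $D_\ell$, taken from a set $H_2$ of binary branching functions.

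**Theorem 3.1 (Kearns and Mansour [3]).** *If $H_2$ is a $\gamma$-weak-hypothesis-set for $f$, the output of the binary algorithm has training error at most $s^{-\gamma}$.*

We do not use this theorem, which is a special case of Theorem 5.3 below. Its usual proof observes that the heaviest of $n$ leaves carries at least a $1/n$ fraction of the total weight, so that an expansion multiplies the total by at most $1-\gamma/n$.

## 4 Algorithm (multi-way case)

Let $H\supseteq H_2$ be a set of branching functions $h:X\to\{1,\dots,K_h\}$, with $K_h\ge2$. Following [1], call $h$ *acceptable* for $T$ and $s$ if

$$K_h=2\quad\text{or}\quad K_h\le s/|T|.$$

(This is the condition used in Section 5 of [1]. Section 4 there misprints the second alternative as $|T|\le s/|T|$.)

> **MULTI-TOPDOWN**$_{G,H}(S,s)$
>
> Start with the single-leaf tree $T$. While $|T|<s$:
>
> 1. Select a leaf $\ell$ of maximum weight.
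> 2. Select an acceptable $h\in H$ maximizing $(\text{gain of }h\text{ under }D_\ell)/\lceil\log K_h\rceil$.
> 3. Label $\ell$ with $h$ and attach $K_h$ new leaves to it.
>
> Output $T$.

Ties are broken arbitrarily.

For a $K$-way expansion, the reasoning of Section 3 gives the factor $1-\gamma\lceil\log K\rceil/n$. To preserve the bound $n^{-\gamma}$ for large $n$, we would need roughly $1-\gamma(K-1)/n$. We therefore use an invariant that refers to the target size.

## 5 Analysis

Throughout this section, $s\ge2$ is an integer and $H_2$ is a $\gamma$-weak-hypothesis-set for $f$.

**Fact 5.1.** *Suppose the algorithm expands $\ell$ into $K$ children of weights $W_1,\dots,W_K$, and let $k=\lceil\log K\rceil$. Then*

$$W_1+\dots+W_K\le(1-\gamma k)W_\ell\le(1-\gamma)^kW_\ell.$$

*Proof.* If $w_\ell=0$, all these weights vanish. Otherwise some binary function has gain at least $\gamma H_{D_\ell}^G(f)$. It is acceptable, so the selected function $h$ has gain at least $\gamma kH_{D_\ell}^G(f)$. Hence $\sum_jW_j=w_\ell H_{D_\ell}^G(f|h)\le(1-\gamma k)W_\ell$. The second inequality is Bernoulli's. □

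Let $\phi:[1,\infty)\to[0,1]$ interpolate linearly between the values $\phi(1)=1$ and $\phi(2^i)=(1-\gamma)^i$ for $i=1,2,\dots$. Directly from this definition:

- **(a)** $\phi$ is non-increasing.
- **(b)** $\phi(2x)=(1-\gamma)\phi(x)$ for $x\ge1$.
- **(c)** $\phi$ is affine on $[q,q+1]$ for every positive integer $q$.

An *allocation* for a tree $T$ gives each leaf $\ell$ a positive integer *budget* $b_\ell$, with $\sum_\ell b_\ell=s$. Its *cost* is

$$\sum_{\ell\in L(T)}W_\ell\,\phi(b_\ell).$$

One may think of $b_\ell$ as the number of final leaves provisionally reserved for $\ell$. The algorithm itself never sees the budgets.

**Lemma 5.2.** *Let $W$ be the weight of the initial leaf. Every tree occurring in the run has an allocation of cost at most $W\phi(s)$.*

We prove the lemma in Section 5.1. It yields the main theorem at once.

**Theorem 5.3.** *If $H_2\subseteq H$ is a $\gamma$-weak-hypothesis-set for $f$, then the output $T$ of* **MULTI-TOPDOWN**$_{G,H}(S,s)$ *has exactly $s$ leaves and satisfies*

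$$\hat\epsilon(T)\le H_D^G(f|T)\le\phi(s)\le s^{-\gamma}.$$

*Proof.* Each expansion increases $|T|$, so the algorithm halts with $|T|\ge s$. The budgets given by Lemma 5.2 are positive integers with sum $s$. Hence $|T|=s$, every budget is 1, and the cost is $\sum_\ell W_\ell$. Since $W\le1$, Proposition 2.3 gives the first two inequalities.

For the last, write $s=2^i(1+t)$ with $i$ an integer and $0\le t<1$. Then $s\le e^{i+t}$, so

$$\phi(s)=(1-\gamma)^i(1-\gamma t)\le e^{-\gamma(i+t)}\le s^{-\gamma}.\qquad\square$$

### 5.1 Analysis of the budgets

*Proof of Lemma 5.2.* Give the initial leaf budget $s$, at cost $W\phi(s)$. Now suppose that $T$ has an allocation, that $|T|<s$, and that the algorithm expands the leaf $\ell$ into $K$ children. We produce an allocation for the new tree in two moves, neither of which increases the cost.

*Swap.* Let $m$ be a leaf holding the largest budget $b$. Exchange the budgets of $\ell$ and $m$, doing nothing if $m=\ell$. The cost changes by

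$$(W_\ell-W_m)\bigl(\phi(b)-\phi(b_\ell)\bigr),$$

where $b_\ell\le b$ is the old budget of $\ell$. This is at most zero, by (a) and because $\ell$ is heaviest. Moreover,

$$b\ge\lceil s/|T|\rceil\ge K.\tag{2}$$

The first inequality holds because $b$ is the largest of $|T|$ integers with sum $s$. The second follows from acceptability and $|T|<s$.

*Divide.* By (2), $q=\lfloor b/K\rfloor$ is at least 1. Write $b$ as a sum of $K$ integers, each equal to $q$ or $q+1$, and hand them to the children in uniformly random order. Every order gives an allocation for the new tree.

The budget $B_j$ of child $j$ lies in $[q,q+1]$ and has mean $b/K$, so $\mathbb E\,\phi(B_j)=\phi(b/K)$ by (c). Put $k=\lceil\log K\rceil$, so that $2^k\ge K$. Applying Fact 5.1, (b) and (a) in turn,

$$\mathbb E\sum_{j=1}^KW_j\,\phi(B_j)\;\le\;W_\ell(1-\gamma)^k\phi(b/K)\;=\;W_\ell\,\phi(2^kb/K)\;\le\;W_\ell\,\phi(b).$$

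Thus, for some order, the children together cost no more than their parent did. Choosing that order completes the induction. □

**Remark 5.4.** The restriction on $K$ enters only through (2). Theorem 5.3 therefore remains true if all functions with $K_h\le\lceil s/|T|\rceil$ are declared acceptable, which slightly relaxes the condition of [1].

**Remark 5.5.** The weight distribution problem of [1] asks for the largest final total weight when an adversary picks each acceptable $K$ and divides the weight $(1-\gamma\lceil\log K\rceil)W_\ell$ freely among the children of a heaviest leaf $\ell$. Our induction applies unchanged and bounds this total by $W\phi(s)$. Even binary divisions fill the tree level by level, and for $s=2^i(1+t)$ they leave total weight $W(1-\gamma)^i(1-\gamma t)=W\phi(s)$. They are therefore optimal, which recovers Lemmas 5.2 and 5.4 of [1].

## 6 Acknowledgement

The reduction to leaf weights (Proposition 2.3 and Fact 5.1) follows [1, 3, 4]. The function $\phi$, with (a), (b) and the estimate $\phi(s)\le s^{-\gamma}$, is taken from [1], where it arises as the value of the even binary run and is compared with an even $K$-way first expansion. Inequality (2) is the counterpart of the observation in [1] that, under even binary expansions, the heaviest leaf grows a subtree of at least average size. Exchange and averaging arguments are standard. The contribution here is the invariant with exchangeable budgets, which replaces the comparisons between runs in Lemmas 5.5 and 5.6 of [1].
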